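# On the approximability of the data-driven Wasserstein distributionally robust integer problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Watel, Faye and Hervet proved that a 0-1 linear program keeps its approximation ratio when its cost is replaced by the worst expected cost over a Wasserstein ball. They remarked that their method extends to bounded integer variables in pseudo-polynomial time. We determine how far it extends. We consider minimization problems with $n$ variables in $\{0,\dots,M\}$ and nonnegative, otherwise unrestricted costs. The ground norm is $\ell_p$ for a fixed rational $1<p<\infty$, and $1/p+1/q=1$.

We show that $nM$ calls to an $\alpha$-approximation algorithm give the ratio $\max\{\alpha,\alpha^{1/q}M^{1/p}\}$. For every fixed $M>\alpha$, we construct an $\alpha$-approximable problem for which any smaller constant ratio is NP-hard. Thus, unless P = NP, the ratio $\alpha$ is preserved for all problems exactly when $M\le\alpha$, and the remark fails for $M=2$. It fails even for explicit integer programs that are polynomially solvable for all linear costs and all bounds on the variables.

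When the nominal algorithm accepts such bounds, the loss eventually stops growing with $M$. For fixed $\alpha$, we obtain the ratio $O((n/\log n)^{1/(pq)})$ in polynomial time. This order is optimal under the Exponential Time Hypothesis, and unconditionally for black box algorithms.

**Keywords:** distributionally robust optimization, Wasserstein distance, integer programming, computational complexity, approximability

## 1 Introduction

The costs of an optimization problem are often known only through a few observations. Data-driven Wasserstein distributionally robust optimization (WDRO) evaluates a solution by its largest expected cost over the distributions close to the empirical one [14]. It is natural to ask whether an algorithm for the original, or *nominal*, problem is enough to solve this counterpart.

In [13], the authors give a positive answer for 0-1 programs, in the spirit of the theorem of Bertsimas and Sim [1]. The WDRO objective is the empirical cost plus a penalty $\varepsilon\|x\|_q$. On binary vectors, this penalty is a concave function of $|x|=\sum_i x_i$. Trying its $n+1$ tangents turns an $\alpha$-approximation for the nominal problem into an $\alpha$-approximation for the counterpart. Remark 3 of [13] states that the same idea gives a pseudo-polynomial algorithm for variables in $\{0,\dots,M\}$. However, the penalty is then no longer a function of $|x|$.

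**Example 1.** A buyer orders four units from four suppliers. The observed average price is 1 at each supplier. We take $p=2$ and $\varepsilon=1$.

| order | empirical cost | penalty | worst expected cost |
|---|---|---|---|
| $(4,0,0,0)$ | 4 | 4 | 8 |
| $(2,2,0,0)$ | 4 | $2\sqrt2$ | 6.83 |
| $(1,1,1,1)$ | 4 | 2 | 6 |

A tangent adds the same amount to every price, so it does not distinguish these orders.

In this example, imposing $x_i\le1$ finds the best order. One may therefore hope to repair the method by using other costs and by bounding the variables. In this paper, we show that no repair is possible in general, and we find the best ratios. They are listed below. The last column holds for suitable nominal problems and every $\eta>0$. ETH denotes the Exponential Time Hypothesis.

| polynomial nominal algorithm | $M$ | ratio achieved | ratio impossible in polynomial time |
|---|---|---|---|
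| $\alpha$-approximate, with or without bounds | fixed, $M>\alpha$ | $\alpha^{1/q}M^{1/p}$ | $(1-\eta)\alpha^{1/q}M^{1/p}$, if P ≠ NP |
| exact, without bounds | arbitrary | $n^{1/p}$ | $n^{1/p-\eta}$, if P ≠ NP |
| exact, with bounds | arbitrary | $O((n/\log n)^{1/(pq)})$ | $n^{1/(pq)-\eta}$, if P ≠ NP; $o((n/\log n)^{1/(pq)})$, under ETH |

For the Euclidean norm and an exact algorithm, the three ratios are $\sqrt M$, $\sqrt n$ and $(n/\log n)^{1/4}$. The upper bound $n^{1/p}$ is the usual comparison of two norms. We also find the trade-off between the ratio and the number of calls for black box algorithms.

In [12], the model of [13] is extended to the Conditional Value at Risk and to restricted supports, still with binary variables. In [3], oracle lower bounds are proved for general discrete, polytopal and ellipsoidal uncertainty sets. Our uncertainty amounts to an unweighted norm ball, for which the binary case is easy. The known positive results for integer variables need more than a linear solver. In [8], the theorem of [1] is extended using an algorithm for a piecewise linear objective. In [10], separable convex objectives are handled when the subdeterminants of the constraint matrix are small. We know of no earlier approximation threshold for the integer WDRO problem.

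Several ideas are borrowed. The linearization comes from [13]. Gaining a logarithm by enumeration in logarithmic dimension is familiar from the approximation of radii of convex bodies [2]. Using list decoding to turn an oracle obstruction into computational hardness is due to Dobzinski and Vondrák [7]. We view extractors as codes, as in [15], and decode them prefix by prefix, as in [6]. The main new difficulty is to hide the good solutions in an explicit linear system while *every* variable, including the auxiliary ones, may receive any cost and any bounds.

Section 2 defines the framework. Section 3 replaces the penalty by linear functions, and Section 4 gives the algorithm. Section 5 proves the hardness results, and Section 6 proves the black box lower bound.

## 2 Definition of the framework

We fix rationals $p\in(1,\infty)$ and $\alpha\ge1$, and set $q=p/(p-1)$. Hidden constants may depend on them. We write $[k]=\{1,\dots,k\}$.

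### 2.1 The integer WDRO problem

A problem Pb is a family of integer programs with nonempty feasible sets
$$X=\{x\in\{0,\dots,M\}^n : Ax\le b\}.$$
The cost vector $\xi$ belongs to $\Xi=\mathbb R^n_+$. We are given $N$ rational samples, with empirical distribution $\widehat P_N$ and mean $c$, and a rational radius $\varepsilon>0$.

As in [13], the distance between two distributions on $\Xi$ is the infimum of $\mathbb E\|\xi-\xi'\|_p$ over their couplings. We write $B_{p,\varepsilon}(\widehat P_N)$ for the ball of radius $\varepsilon$ around $\widehat P_N$.

**Definition 1.** WDRO-Pb is the problem of minimizing, over $x\in X$,
$$F(x)=\sup_{Q\in B_{p,\varepsilon}(\widehat P_N)}\mathbb E_Q[\xi\cdot x].$$

### 2.2 Nominal solvers

**Definition 2.** An *$\alpha$-solver* receives a program of Pb and rational costs $w\ge0$. It returns $x\in X$ with $w\cdot x\le\alpha\min_{x'\in X}w\cdot x'$. An *exact solver* accepts costs of any sign and returns a minimizer.

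A *box* solver of either kind also receives bounds $u^-\le x\le u^+$. It gives the same guarantee over the points of $X$ in this box, or reports that there are none.

Our algorithms use only positive costs and upper bounds. Our lower bounds for box solvers allow both kinds of bounds and, when $\alpha=1$, costs of any sign.

## 3 Reformulation

The first lemma is Theorem 3.1 of [13], whose proof does not need binary variables.

**Lemma 3.1.** *For $x\ge0$, $F(x)=c\cdot x+\varepsilon\|x\|_q$.*

*Proof.* Hölder's inequality, applied to a coupling, gives the upper bound. For equality, translate all samples by a vector $\Delta\ge0$ with $\|\Delta\|_p=\varepsilon$ and $\Delta\cdot x=\varepsilon\|x\|_q$. □

**Definition 3.** A *majorant* is a triple $(u,a,\beta)$, where $u$ and $a$ are positive rational vectors and $\beta$ is real, such that
$$\|x\|_q\le a\cdot x+\beta\qquad\text{for all }x\in\{0,\dots,M\}^n\text{ with }x\le u.$$
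A list of majorants has *quality* $\rho$ if, for every nonzero $x\in\{0,\dots,M\}^n$, one of them satisfies $x\le u$ and $\alpha\,a\cdot x+\beta\le\rho\|x\|_q$.

The constant $\beta$ is not multiplied by $\alpha$, because it is not part of the cost given to the solver.

**Lemma 3.2.** *There is a list of $nM$ majorants, all with $u=M\mathbf 1$, of quality $\alpha^{1/q}M^{1/p}$.*

*Proof.* Let $f(t)=M^{1/p}t^{1/q}$. Since $x_i^q\le M^{q-1}x_i$, we have $\|x\|_q\le f(|x|)$.

On $(0,\alpha nM]$, we have $f''\le-\gamma$ with $\gamma=1/(pq(\alpha nM)^2)$. Hence, for $j\in[nM]$ and $0\le t\le nM$,
$$f(t)\le f(\alpha j)+f'(\alpha j)(t-\alpha j)-\tfrac\gamma2(t-\alpha j)^2 .$$
Let $d$ be the denominator of $\alpha$, and choose a rational $\mu_j\in[f'(\alpha j),f'(\alpha j)+\gamma/(2d)]$. For an integer $t$, the number $|t-\alpha j|$ is either zero or at least $1/d$. Therefore $f(t)\le f(\alpha j)+\mu_j(t-\alpha j)$, and
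$$\big(M\mathbf 1,\ \mu_j\mathbf 1,\ f(\alpha j)-\mu_j\alpha j\big)$$
is a majorant.

For $j=|x|$, we get $\alpha\,a\cdot x+\beta=f(\alpha j)=\alpha^{1/q}M^{1/p}|x|^{1/q}$. Finally, $|x|\le\|x\|_q^q$ because $x$ is integer. □

The next list guesses, approximately, the largest entry in each of $k$ blocks of variables.

**Lemma 3.3.** *For every $k\in[n]$, there is a list of $O(4^k\log(2nM))$ majorants of quality $8\alpha^{1/q}\lceil n/k\rceil^{1/(pq)}$.*

*Proof.* Split $[n]$ into $k$ nonempty blocks of size at most $g=\lceil n/k\rceil$. We build one majorant for each power of two $\theta\in[1/n,2nM]$ and each vector $(m_1,\dots,m_k)$ of positive integers with sum at most $2k$. There are $\binom{2k}{k}\le4^k$ such vectors.

Set $u_i=\theta m_j$ for $i$ in block $j$, and
$$Y=\theta k^{1/q},\qquad Z=\alpha^{1/q}(2g^{1/q})^{1/p}\,Y .$$
Choose rationals $a_i\in[\frac1q(u_i/Z)^{q-1},(u_i/Z)^{q-1}]$ and $\beta\in[Z/p,Z]$. For $0\le x\le u$, Young's inequality gives
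$$\|x\|_q\le\frac{\|x\|_q^q}{qZ^{q-1}}+\frac Zp\le a\cdot x+\beta .$$

Now fix a nonzero $x\in\{0,\dots,M\}^n$. Choose $\theta$ so that $\|x\|_q\le Y<2\|x\|_q$. Let $m_j$ be the least positive integer such that $x_i\le\theta m_j$ throughout block $j$. Then $x\le u$, and
$$\|m\|_q\le\|x\|_q/\theta+k^{1/q}\le2k^{1/q}.$$
It follows that $\sum_jm_j\le2k$, so this choice is in the list, and that $\|u\|_q\le2g^{1/q}Y$. By Hölder's inequality and the identity $q/p=q-1$,
$$\alpha\,a\cdot x\le\alpha(\|u\|_q/Z)^{q-1}\|x\|_q\le\frac{\alpha(2g^{1/q})^{q-1}Y^q}{Z^{q-1}}=Z .$$
Thus $\alpha\,a\cdot x+\beta\le2Z\le8\alpha^{1/q}g^{1/(pq)}\|x\|_q$. □

## 4 Main algorithm

**Algorithm 1** Approximation of WDRO-Pb

```
Require: an α-solver and a list of majorants
         (a box α-solver, unless u = (M,...,M) throughout the list)
Ensure:  a feasible solution
for each (u, a, β) in the list do
    call the solver with costs c + εa and bounds 0 ≤ x ≤ u
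    if it returns x, record x with the estimate c·x + ε(a·x + β)
return the recorded solution with the smallest estimate
```

**Lemma 4.1.** *With a list of quality $\rho$, Algorithm 1 has ratio $\max\{\alpha,\rho\}$.*

*Proof.* If $0\in X$, every call returns $0$, since the costs are positive. Otherwise, let $x^*$ be optimal, and take the majorant that Definition 3 provides for $x^*$. The solution $x$ returned by this call has estimate
$$(c+\varepsilon a)\cdot x+\varepsilon\beta\le\alpha\,c\cdot x^*+\varepsilon(\alpha\,a\cdot x^*+\beta)\le\max\{\alpha,\rho\}F(x^*).$$
Every estimate is at least the value of $F$ at its solution, which proves the lemma. □

**Theorem 4.1.** *WDRO-Pb can be approximated as follows, with polynomial work per call.*

*(a) With an $\alpha$-solver, within $\max\{\alpha,\alpha^{1/q}M^{1/p}\}$ using $nM$ calls, and within $\alpha n^{1/p}$ using one call.*

*(b) With a box $\alpha$-solver and any $k\in[n]$, within $\max\{\alpha,8\alpha^{1/q}\lceil n/k\rceil^{1/(pq)}\}$ using $O(4^k\log(2nM))$ calls.*

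*In particular, a polynomial box $\alpha$-solver gives the ratio $O((n/\log n)^{1/(pq)})$ in polynomial time, even if $M$ is written in binary.*

*Proof.* Apply Lemma 4.1 to the lists of Lemmas 3.2 and 3.3, and to the single majorant $(M\mathbf 1,\mathbf 1,0)$, which has quality $\alpha n^{1/p}$. Since $p$ is a fixed rational, the coefficients can be found by bisection. The estimates are algebraic numbers of bounded degree and polynomial size, so they can be compared in polynomial time [4]. For the last statement, take $k=\lceil\log_2n\rceil$. □

**Remark 1.** If $M\le\alpha$, the first ratio in (a) equals $\alpha$. The case $M=1$ is Theorem 4.1 of [13].

## 5 Hardness of approximation

We reduce from 3-SAT. Our program has *hidden* solutions, which encode satisfying assignments and can have a small norm. It also has *decoys*, which are easy to optimize over and have a large norm. For any costs and bounds, a hidden solution is matched by a decoy, up to the factor $\alpha$, unless its assignment belongs to a short computable list.

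We fix an integer $T\ge16$ and set $\delta=1/T$. In this section, constants and degrees of polynomials may depend on $T$.

### 5.1 Encoding an assignment by a small set

Let $\ell=Cm$, where $C\ge3$ and $m\ge1$ are integers, and let $D$ be a power of two. Consider a map $E:\{0,1\}^\ell\times[D]\to\{0,1\}^m$. We call it an *extractor* if it has the following property. Whenever $\sigma$ is uniform on a set of at least $4^m$ strings and $d$ is independent and uniform in $[D]$, the pair $(d,E(\sigma,d))$ is within total variation distance $\delta^2$ of uniform.

In the usual terms, this is a strong extractor for min-entropy $2m$ with error $\delta^2$. We use two published constructions.

- **(E1)** [9] For all $C$ and $m$, there is an extractor with $D\le\ell^{O(1)}$, computable in time $\ell^{O(1)}$. The exponents do not depend on $C$ or $m$.
- **(E2)** [16] For each fixed $C$ and all large $m$, there is an extractor with $D=O(m)$, computable in time polynomial in $m$. The constants depend on $C$.

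We represent $E$ by a circuit of size $|E|$. Set $K=D2^m$ and $h=CD$, and identify $[K]$ with $[D]\times\{0,1\}^m$. Let $\sigma^{(j)}$ be $\sigma$ with all but its first $jm$ bits set to zero. For a shift $t\in\{0,1\}^m$, define
$$H(\sigma,t)=\{(d,\,E(\sigma^{(j)},d)\oplus t): j\in[C],\ d\in[D]\}\subseteq[K].$$
This set has at most $h$ elements.

**Lemma 5.1.** *Given $B\subseteq[K]$ with $|B|>\delta^2K$, we can list, in time polynomial in $K$, $\ell$ and $|E|$, all $\sigma$ such that $H(\sigma,t)\cap B=\emptyset$ for some $t$.*

*Proof.* We treat each of the $2^m$ shifts $t$ separately. Say that a string $\sigma'$ *passes* if $(d,E(\sigma',d)\oplus t)\notin B$ for all $d$. Fewer than $4^m$ strings pass. Otherwise, their uniform distribution would give probability zero to a set of density greater than $\delta^2$, contradicting the extractor property.

We need the strings $\sigma$ for which $\sigma^{(1)},\dots,\sigma^{(C)}$ all pass. We build them $m$ bits at a time, keeping only the prefixes that pass. Each of the $C$ steps tests at most $8^m\le K^3$ strings. □

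### 5.2 The integer program

Let $\varphi$ be a 3-CNF formula on at most $\ell$ variables. Let $M\ge\max\{2,\alpha\}$ be an integer, and assume that
$$K>h^2,\qquad \delta^2K\ge2hM^q.\tag{1}$$

**Groups.** Let $J$ be the power of two with $M/\delta\le J<2M/\delta$. By (1), $J\le K$, so $J$ divides $K$. Cut $[K]$ into $J$ cells of equal size, arranged on a cycle. Let $L=\lfloor(1-4\delta)\alpha J/M\rfloor$. The *group* $G_j$ is the union of $L$ consecutive cells, starting at cell $j$. Each group has $g=LK/J$ elements, each element lies in $L$ groups, and
$$(1-5\delta)\frac\alpha M\le\frac LJ\le(1-4\delta)\frac\alpha M.\tag{2}$$

**Wires and occurrences.** Consider a circuit with input $(\sigma,t)$ that computes $\varphi(\sigma)$, the indicator vector $z$ of $H(\sigma,0)$, and the indicator vector $z'$ of $H(\sigma,t)$. Turning an $m$-bit string into a unit vector takes $O(2^m)$ gates. The circuit therefore has size $O(CK+h|E|+|\varphi|)$.

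The standard translation gives a 3-CNF formula $\Psi$ whose models are the computations with $\varphi(\sigma)=1$. We call its variables *wires*. The entries of $\sigma,t,z,z'$ are distinct wires. The program has a 0-1 variable for each wire. It has another 0-1 variable for each *occurrence* of a wire in a clause of $\Psi$.

**Copies.** For each $j\in[J]$ and $r\in[T]$, the program has a vector of variables $v^{j,r}\in\{0,1\}^\ell$. We use the abbreviations
$$e^{j,r}=v^{j,r}-\sigma,\qquad s=\sum_{j,r,k}e^{j,r}_k .$$
These are linear forms and not variables, so they cannot be bounded directly.

**Load.** Let $n_0$ be the number of 0-1 variables above, and let $R=\lceil n_0/(\delta K)\rceil$. For each $i\in[K]$, the program has $R$ variables in $\{0,\dots,M\}$, constrained to be equal. We call their common value the *load* $y_i$. For linear optimization, we merge them by adding their costs and intersecting their bounds.

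The total number $n=n_0+RK$ of variables satisfies
$$M\le K\le n=O(CK+h|E|+|\varphi|+M\ell).\tag{3}$$

**Constraints.** We define two families of affine forms, all of which take nonnegative integer values.

- $\mathcal P_-$ contains the forms $1-e^{j,r}_k$. It also contains $1+o-\omega$ and $1-o+\omega$ for each occurrence $o$ of each wire $\omega$.
- $\mathcal P_+$ contains the forms $1+e^{j,r}_k$ and $y_i+z'_i$. It also contains, for each clause of $\Psi$, the number of its true literals, computed from its occurrence variables.

The constraints are
$$-1\le s\le T,\tag{4}$$
$$2P\ge1-s\quad(P\in\mathcal P_-),\qquad (T+1)P\ge1+s\quad(P\in\mathcal P_+),\tag{5}$$
$$Mz_i\le y_i\le M(1-z'_i)\qquad(i\in[K]),\tag{6}$$
$$\sum_{i\in G_j}y_i\ge\pm(1-\delta)Mg\,e^{j,r}_k\qquad(\text{all }j,r,k\text{ and both signs}).\tag{7}$$

By integrality, (5) requires $P\ge1$ for all $P\in\mathcal P_-$ when $s\le0$, and $P\ge1$ for all $P\in\mathcal P_+$ when $s\ge0$. It requires nothing else. Thus there are three kinds of solutions.

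- If $s=-1$, then $e$ has one nonzero entry, equal to $-1$. The occurrences equal their wires, but the clauses need not hold.
- If $s\ge1$, then $e$ has $s$ nonzero entries, all equal to $1$. The clauses hold and $y_i+z'_i\ge1$, but the occurrences need not equal their wires.
- If $s=0$, then $e=0$, the occurrences equal their wires, the wires satisfy $\Psi$, and $y_i+z'_i\ge1$.

The solutions with $s\ne0$ are the *decoys*. They always exist: take $s=-1$, $z=z'=0$ and $y=M\mathbf 1$.

The solutions with $s=0$ are *hidden*. In a hidden solution, $\sigma$ satisfies $\varphi$. The load is $M$ on $H(\sigma,0)$, zero on $H(\sigma,t)$, and at least 1 elsewhere.

**Lemma 5.2.** *If $\varphi$ is satisfiable, there is a hidden solution $x^*$ such that every decoy $x$ satisfies*
$$\|x\|_q>(1-8\delta)\,\alpha^{1/q}M^{1/p}\,\|x^*\|_q .$$

*Proof.* Let $\sigma$ satisfy $\varphi$. At most $C^2D$ shifts $t$ make $H(\sigma,t)$ meet $H(\sigma,0)$. By (1), $C^2D<2^m$, so some shift makes these sets disjoint. Take the corresponding hidden solution with load 1 outside the two sets. Then
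$$\|x^*\|_q^q\le n_0+R(K+hM^q)\le(1+2\delta)RK .$$

In a decoy, (7) forces an average load of at least $(1-\delta)M$ on some group. By convexity and (2),
$$\|x\|_q^q\ge Rg(1-\delta)^qM^q\ge(1-\delta)^q(1-5\delta)\,\alpha M^{q-1}RK .$$
The lemma follows from $(1-5\delta)/(1+2\delta)\ge1-7\delta$ and $(1-\delta)(1-7\delta)>1-8\delta$. □

### 5.3 Solving the nominal problem

We regard $\varphi$ and $E$ as part of the description of the program. Fix costs $w$ and a nonempty integer box.

**Lemma 5.3.** *In polynomial time, we can find a cheapest decoy in the box, or report that there is none. The same holds for the hidden solutions with a given $\sigma$.*

*Proof.* For the decoys, we enumerate $e$, which has at most $T$ nonzero entries. We substitute $v^{j,r}=\sigma+e^{j,r}$, which transfers the costs and bounds of the copies to $\sigma$.

If $s=-1$, we also replace each occurrence by its wire. If $s\ge1$, each occurrence is constrained only by its own clause, and we optimize the clauses separately.

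In both cases, each wire outside $z$ and $z'$ can now be optimized independently. The triples $(y_i,z_i,z'_i)$ are linked only by (7), for at most $T$ groups. We optimize them by dynamic programming over $i$, storing the partial sums of the load on these groups. There are at most $(KM+1)^T$ states per step.

For the hidden solutions with a given $\sigma$, we enumerate $t$. This determines all the 0-1 variables, and each $y_i$ ranges independently over an interval. □

**Lemma 5.4.** *Assume that $w\ge0$ or $\alpha=1$. In polynomial time, we can compute a list $\mathcal L\subseteq\{0,1\}^\ell$ with the following property. For every hidden solution $x^*$ in the box whose assignment $\sigma$ is not in $\mathcal L$, some decoy $x$ in the box satisfies $w\cdot x\le\alpha\,w\cdot x^*$.*

*Proof.* Let $B^+$ be the set of indices $i$ for which the box excludes $y_i=M$. Let $B^-$ be the set of those for which it excludes $y_i=0$. A hidden solution in the box satisfies
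$$H(\sigma,0)\cap B^+=\emptyset,\qquad H(\sigma,t)\cap B^-=\emptyset .$$
If $B^+$ or $B^-$ has more than $\delta^2K$ elements, Lemma 5.1 gives a list containing the assignments of all these solutions, and we are done. Assume from now on that both sets have at most $\delta^2K$ elements.

*The list.* For each copy $v^{j,r}$, sort the positions that the box does not fix by nondecreasing cost. Add to $\mathcal L$ each string that respects the fixed positions and reads $1\cdots10\cdots0$ on the sorted ones. This adds at most $\ell+1$ strings per copy.

Let $x^*$ be a hidden solution in the box with $\sigma\notin\mathcal L$, and let $y^*$ be its load. All its copies equal $\sigma$. In each copy, therefore, an unfixed 0 precedes an unfixed 1 in the sorted order. We choose one such pair per copy. Changing this 0 to 1 is the *up move* of the copy, and changing this 1 to 0 is its *down move*. Both moves respect the box, and their changes in cost have a nonpositive sum.

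*Good groups.* Let
$$U=[K]\setminus\big(B^+\cup B^-\cup H(\sigma,0)\cup H(\sigma,t)\big).$$
For $i\in U$, we have $y^*_i\ge1$, and both the box and (6) allow every value of $y_i$.

By (1), at most $3\delta^2K$ indices lie outside $U$. The average of $|G_j\setminus U|$ over $j$ is thus at most $3\delta^2g$. Call $j$ *good* if $|G_j\setminus U|\le\delta g$. By Markov's inequality, at least $(1-3\delta)J$ indices $j$ are good.

*A random decoy.* Starting from $x^*$, choose a good $j$ uniformly. Independently, choose uniformly one of the following $T+1$ operations:

- make the up moves of all the copies $v^{j,1},\dots,v^{j,T}$, which gives $s=T$;
- make the down move of just one of these $T$ copies, which gives $s=-1$.

Keep the wires, the occurrences, and the loads outside $U$. For $i\in U$, set
$$y_i=\begin{cases}M&\text{if }i\in G_j\text{ or the cost of }y_i\text{ is negative},\\ 1&\text{otherwise, if }s=T,\\ 0&\text{otherwise, if }s=-1.\end{cases}$$
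The resulting vector $x$ lies in the box and satisfies (4), (5) and (6). It satisfies (7) because $j$ is good and only copies of group $j$ were changed. Hence it is a decoy.

*Its cost.* Given $j$, each up move and each down move of its copies is made with probability $1/(T+1)$. So the expected cost of the 0-1 variables does not increase. A load with negative cost does not decrease, so its cost does not increase either. For every other $i\in U$, (2) gives
$$\mathbb E[y_i]\le\frac{ML}{(1-3\delta)J}+\frac1{T+1}\le(1-\delta)\alpha+\delta\le\alpha\,y_i^* .$$
If $w\ge0$ or $\alpha=1$, summing these bounds gives $\mathbb E[w\cdot x]\le\alpha\,w\cdot x^*$. Some outcome is therefore the required decoy. □

**Lemma 5.5.** *The programs of Section 5.2 have a polynomial box $\alpha$-solver. If $\alpha=1$, they have a polynomial exact box solver.*

*Proof.* Use Lemma 5.3 to find the best decoy in the box and the best hidden solution for each $\sigma\in\mathcal L$. Return the cheapest, or report that the box contains no solution if none is found. Lemma 5.4 gives the guarantee. □

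### 5.4 The thresholds

ETH [11] states that, for some $\gamma>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\gamma\nu})$. Algorithms in the next theorem are deterministic.

**Theorem 5.1.** *The following statements hold for every $\varepsilon>0$, even with a single sample.*

*(a) Let $M>\alpha$ be a fixed integer and let $\eta>0$. There is a problem Pb with a polynomial box $\alpha$-solver for which WDRO-Pb is NP-hard to approximate within $(1-\eta)\alpha^{1/q}M^{1/p}$. If $\alpha=1$, the solver is an exact box solver.*

*(b) There is a problem Pb with $M\le n$ and a polynomial exact box solver for which WDRO-Pb is NP-hard to approximate within $n^{1/(pq)-\eta}$, for every $\eta>0$. Under ETH, it has no polynomial algorithm of ratio $o((n/\log n)^{1/(pq)})$.*

*(c) There is a problem Pb with $M\le n$ and a polynomial exact solver for which WDRO-Pb is NP-hard to approximate within $n^{1/p-\eta}$, for every $\eta>0$.*

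*Proof.* Take the single sample $0$, so that $F(x)=\varepsilon\|x\|_q$. By Lemma 5.2, an algorithm of ratio $(1-8\delta)\alpha^{1/q}M^{1/p}$ returns a hidden solution if and only if $\varphi$ is satisfiable. It remains to choose the parameters. Let $\varphi$ have $\nu$ variables, with $\nu$ large, and $O(\nu^3)$ clauses.

(a) Choose $T$ with $8\delta\le\eta$. Let Pb consist of the programs of Section 5.2 with the given $M$. Lemma 5.5 provides the solver.

For an integer constant $a$, set $m=\lceil a\log_2\nu\rceil$ and $C=\lceil\nu/m\rceil$, so that $\nu\le\ell\le2\nu$. By (E1), we have $h,|E|\le\nu^{a_0}$, where $a_0$ does not depend on $a$. Thus
$$\nu^a\le K\le2\nu^{a+a_0}.$$
For $a>2a_0+3$, condition (1) holds and the reduction is polynomial.

(b) Take $\alpha=1$ and $T=16$. Let Pb consist of all the programs of Section 5.2. In both reductions below, we choose
$$M=\big\lfloor(\delta^2K/(2h))^{1/q}\big\rfloor ,$$
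and an algorithm of ratio $M^{1/p}/2$ decides $\varphi$.

First take $m$, $C$ and $E$ as in (a). By (3), $n=O(\nu K)$. Since $\nu\le n^{1/a}$, we obtain
$$M^{1/p}=\Omega\big(n^{(1-(a_0+1)/a)/(pq)}\big).$$
Taking $a$ large proves the NP-hardness.

Next fix $C\ge3$, set $m=\lceil\nu/C\rceil$, and use (E2). Then $h=O(m)$, condition (1) holds, and (3) gives $n=\Theta(K)$. Hence
$$M^{1/p}=\Omega\big((n/\log n)^{1/(pq)}\big),$$
with a constant depending on $C$. For large $\nu$, the program is built in time $2^{O(m)}$, where the constant in the exponent does not depend on $C$. A polynomial algorithm of ratio $o((n/\log n)^{1/(pq)})$ would therefore decide 3-SAT in time $2^{O(\nu/C)}$ for every $C$. This contradicts ETH.

(c) Take $\alpha=1$ and $T=16$, and remove the extractor and the shift from the construction. That is, set $\ell=\nu$, $K=J$ and $h=0$, let all the sets $H$ be empty, and let the circuit output $z=z'=0$.

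The proofs of Lemmas 5.2 and 5.3 still apply, with no shift to choose. Without additional bounds, $B^+=B^-=\emptyset$, so the proof of Lemma 5.4 does not use Lemma 5.1. These programs therefore have a polynomial exact solver. They have $n=O(M\nu+\nu^3)$ variables. With $M=\nu^a$ and $a$ large, $M^{1/p}/2\ge n^{1/p-\eta}$. □

**Remark 2.** Part (a) with $\alpha=1$ and $M=2$ shows that the pseudo-polynomial algorithm of Remark 3 in [13] does not exist unless P = NP. The binary result of [13] is not affected.

**Remark 3.** For $p=2$, the theorem separates linear from separable convex integer programming. On the family in (b), linear optimization under arbitrary variable bounds is polynomial, while minimizing $\sum_ix_i^2$ is NP-hard to approximate within $n^{1/2-\eta}$. This should be compared with [10], where the assumption is on the constraint matrix. Our solver is not required to handle other right-hand sides $b$.

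## 6 Black box algorithms

A *black box algorithm* knows $n$, $M$, $c$ and $\varepsilon$, but accesses $X$ only through an exact box solver. It must work for every integer program, with any number of constraints, and for every such solver. Algorithm 1 is of this kind. We now show that its dependence on $k$ is necessary, without any complexity assumption.

**Theorem 6.1.** *For every $\eta\in(0,1)$, there is $\kappa>0$ with the following property. Let $M\ge2$ and $n\ge M^q/\kappa$. A randomized black box algorithm that achieves the ratio $(1-\eta)M^{1/p}$ with probability at least $1/2$ makes at least $\exp(\kappa n/M^q)$ calls in the worst case.*

*Proof.* Take $c=0$, and set
$$\delta=\frac\eta7,\quad R=\Big\lceil\frac3\delta\Big\rceil,\quad K=\Big\lfloor\frac n{R+3}\Big\rfloor,\quad \pi=\frac{\delta}{M^q},\quad d=\Big\lfloor\frac{(1-3\delta)K}M\Big\rfloor .$$
If $\kappa$ is small enough, then $K$ is large and $d\ge(1-4\delta)K/M$. Let $\mathcal D$ be the set of vectors in $\{0,1,M\}^K$ with at least $d$ entries equal to $M$.

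*The feasible sets.* We call the elements of $\{0,1\}^{3K}$ *tags*. Given a map $\phi$ from the tags to $\{0,\dots,M\}^K$, let $X_\phi$ consist of the vectors
$$(\tau,\phi(\tau),\dots,\phi(\tau),0,\dots,0)\in\mathbb Z^n,$$
where the load $\phi(\tau)$ is repeated $R$ times. An integer point of the convex hull of $X_\phi$ has a 0-1 tag, and only the point of $X_\phi$ with this tag can contribute to it. So $X_\phi$ is the feasible set of an integer program.

A subset of the cube cut out by a halfspace is determined by its size and the sum of its elements [5]. Hence there are $2^{O(K^2)}$ sets of tags defined by a box and a halfspace. Consider one of them with at least $4^K$ elements. A uniformly random map into $\mathcal D$ misses a given vector of $\mathcal D$ on this set with probability at most $\exp(-(4/3)^K)$. By a union bound, we can fix a map $\phi$ into $\mathcal D$ that sends every such set *onto* $\mathcal D$.

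*The planted point.* Choose a uniform tag $\tau^*$. Independently, choose $y\in\{0,1,M\}^K$ with independent entries, each equal to $0$ with probability $\pi$, to $M$ with probability $\pi$, and to 1 otherwise. Let $\phi'$ agree with $\phi$, except that $\phi'(\tau^*)=y$.

Call $y$ *typical* if each of the values $0$ and $M$ occurs at most $2\pi K$ times. By the Chernoff bound, this fails with probability at most $2e^{-\pi K/3}$.

For typical $y$, the planted point satisfies $\|x\|_q^q\le(1+3\delta)RK$. Every other point of $X_{\phi'}$ satisfies $\|x\|_q^q\ge(1-4\delta)M^{q-1}RK$. Only the planted point then achieves the required ratio.

*One call.* Fix costs, a box and a correct answer for $X_\phi$. As before, we merge the repeated variables. The answer is also correct for $X_{\phi'}$ unless one of two events occurs:

1. The answer has tag $\tau^*$.
2. The planted point is in the box and is strictly cheaper than every point of $X_\phi$ in the box.

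The first event has probability at most $8^{-K}$. We bound the probability that the second occurs with $y$ typical.

If the box excludes $0$ or $M$ for more than $\delta K$ load coordinates, it contains $y$ with probability at most $e^{-\delta\pi K}$.

Otherwise, a typical $y$ has at least $(1-\delta-4\pi)K\ge Md$ entries that equal 1 and are unrestricted by the box. Form $M$ disjoint sets of $d$ such entries. For each of these sets, modify $y$ by putting $M$ on that set and $0$ on the other sets. This gives $M$ vectors of $\mathcal D$ that respect the box and have average $y$. One of them, say $y'$, costs no more than $y$.

Let $S(\tau^*)$ be the set of tags in the box that cost no more than $\tau^*$. If $|S(\tau^*)|\ge4^K$, then $\phi$ maps one of them to $y'$, and the second event does not occur. The tags $\tau$ in the box with $|S(\tau)|<4^K$ all belong to $S(\tau')$, where $\tau'$ is the most expensive of them. There are thus fewer than $4^K$ such tags, and $\tau^*$ is one of them with probability at most $2^{-K}$.

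Altogether, the probability that $y$ is typical and the answer is incorrect for $X_{\phi'}$ is at most $3e^{-\delta\pi K}$.

*All calls.* Fix a solver for $X_\phi$. Let the solver for $X_{\phi'}$ give the same answer whenever it is correct. Suppose that the algorithm makes at most $Q$ calls, and fix its random bits.

Its run on $X_\phi$ does not depend on $(\tau^*,y)$, and its output has tag $\tau^*$ with probability at most $8^{-K}$. Its run on $X_{\phi'}$ is identical unless one of the answers is incorrect for $X_{\phi'}$. The probability of success is therefore at most
$$2e^{-\pi K/3}+8^{-K}+3Qe^{-\delta\pi K}\le3(Q+1)\exp(-\delta^2K/M^q).$$
Averaging over the random bits, the right-hand side must be at least $1/2$. The theorem follows for $\kappa$ small enough. □

**Corollary 6.1.** *Let $n$ be large, $1\le M\le n$ and $n^2\le Q\le2^n$. The best ratio of a black box algorithm with $Q$ calls, deterministic or randomized, is*
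$$\Theta\Big(\min\big\{M^{1/p},\ (n/\log Q)^{1/(pq)}\big\}\Big).$$

*Proof.* For the upper bound, use Theorem 4.1(a), or Theorem 4.1(b) with $k=\lfloor\frac14\log_2Q\rfloor$. For the lower bound, apply Theorem 6.1 with $\eta=1/2$ and with $M$ replaced by
$$M'=\min\{M,\lfloor(\kappa n/(2\ln Q))^{1/q}\rfloor\}.$$
If $M'<2$, the claimed bound is a constant and there is nothing to prove. □

## 7 Conclusion and perspectives

We have determined how the approximation theorem of [13] extends to integer variables. The ratio $\alpha$ is kept as long as $M\le\alpha$. Beyond this point, the best general ratio for fixed $M$ is $\alpha^{1/q}M^{1/p}$, unless P = NP. Allowing bounds on the variables does not improve this constant. For large $M$, however, it lowers the exponent of $n$ from $1/p$ to $1/(pq)$.

Our hard programs are built for the purpose. They limit general transfer theorems, and particular problems can be much easier. It would be interesting to find a classical problem that attains one of the thresholds. Another question is whether the thresholds remain the same when the nominal solver also accepts every right-hand side $b$.
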